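\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathfrak{L}}
\newcommand{\XX}{\mathfrak{X}}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{A Short Convergence Proof for D2D-Assisted Federated Learning over O-RAN: Three-Point Descent, User Recruitment, and Boosted Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abdisarabshali \emph{et al.} bound the average squared gradient norm of {\tt DCLM}, a federated learning scheme with time-varying datasets, unequal local workloads, and partial user recruitment. We give a short, self-contained proof of a tighter bound that implies theirs. The proof (i) measures the recruitment error at the broadcast model, where a single Cauchy--Schwarz inequality controls it, and (ii) combines the descent lemma with a three-point inequality at the local iterates. One term of the original bound disappears and two others shrink. One correction to the statement is unavoidable: as printed, it places no limit on the boosting factor of the server, and it is then false. For $\beta$-smooth losses, we prove it whenever the boosted step is at most $1/\beta$. The original argument tacitly needs a step of at most $1/(2\beta)$, and we give a counterexample for every step above $3/(2\beta)$.
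\end{abstract}

\begin{IEEEkeywords}
Federated learning, convergence analysis, local SGD, user recruitment, model drift.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} federated learning (FL), devices improve a shared model by running stochastic gradient descent (SGD) on their own data and reporting the result to a server~\cite{mcmahan}. The {\tt DCLM} framework of~\cite{dclm} carries this out over an open radio access network (O-RAN), with device-to-device (D2D) relaying and datasets that change over time. Its main result, \cite[Thm.~1]{dclm}, is a non-convex convergence bound, which then serves as part of the objective for network optimization.

\subsection{Motivation and Solution Overview}
The proof in~\cite{dclm} compares the actual update with the update that all users together would have produced. Both depend on entire local trajectories. The local drift must therefore be controlled twice: once for the gradient error, and once more, through a maximum over users, for the recruitment error. Two steps of that proof also need repair. A squared boosting factor is replaced by its first power, and the local gradients are treated as uncorrelated with the sampling noise, although each of them depends on the noise of earlier steps.

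We compare the recruited and the full population only at the broadcast model, so the recruitment error involves no trajectory. We then apply smoothness both at the broadcast model and at the local iterates, and mix the two inequalities. After mixing, the correlation with the noise passes through a monotone map and is bounded in one line. The argument needs one lemma about a single user and one descent computation.

\subsection{Related Work}
\subsubsection{Heterogeneous local training}
Normalized averaging, the dissimilarity assumption used below, and the practice of bounding the local drift in terms of itself all appear in the FedNova analysis~\cite{fednova}. The analysis in~\cite{psl} treats time-varying datasets and model drift, and is the closest predecessor of~\cite{dclm}. Our drift estimate follows this standard pattern.

\subsubsection{User recruitment}
Bounding a mismatch of aggregation weights by a $\chi^2$ divergence is due, in this setting, to~\cite[Thm.~2]{fednova}. The authors of~\cite{wangji} collect the effect of arbitrary participation in a single term. We apply these ideas to the recruitment weights of {\tt DCLM}.

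\subsubsection{Server step sizes and correlated noise}
Local SGD with a separate server step is analyzed in, among others, \cite{scaffold,khaled,fradin}. The usual treatment of the gradient--noise correlation, \cite[Lemma~4]{scaffold}, doubles the leading variance term, and so does not recover the constant in~\cite{dclm}. The authors of~\cite{khaled} devote a lemma to this correlation for convex losses and identically distributed data. Three-point inequalities at the local iterates are familiar from convex analyses, such as the perturbed strong convexity lemma of~\cite{scaffold}. We have not seen them mixed with the descent lemma to handle the correlation for non-convex losses, and we know of no other proof of \cite[Thm.~1]{dclm}.

\subsection{Summary of Contributions}
\begin{itemize}
\item We give a short proof of the {\tt DCLM} bound (Theorem~\ref{th:main}). It uses no result of~\cite{dclm}. Its only outside inputs are the quadratic bound for smooth functions and the variance of a sample mean.
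\item The proof yields a tighter bound, in which the term coupling recruitment with sampling noise is absent.
\item We show that the boosting factor must be restricted, and we give a corrected bound that holds for every boosting factor (Proposition~\ref{pr:boost}).
\end{itemize}

\section{System Model and Design Considerations}
\noindent We recall the part of the model of~\cite{dclm} on which the theorem depends. Sums over $u$ range over all FL users (FLUs) of all radio units. Datasets, timing, and control decisions are deterministic. They may all vary with the global round $k\in\{0,\dots,K-1\}$, and we omit $k$ where no confusion can arise.

\subsection{Local Datasets and Model Drift}
In round $k$, FLU $u$ holds a dataset $\Upsilon_u$ of $m_u\ge1$ points when the broadcast ends. Its feature vectors have mean $\mu_u$ and sample variance $\sigma_u^2=\frac1{m_u-1}\sum_{\xi\in\Upsilon_u}\|\xi-\mu_u\|^2$, with $\sigma_u=0$ if $m_u=1$. Let $\lambda_u\in\{0,1\}$ indicate recruitment, and put $m=\sum_um_u$, $m^{\mathsf s}=\sum_u\lambda_um_u>0$, and $m_{\min}=\min_um_u$. Define
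\begin{equation}
p_u=\frac{m_u}{m},\qquad q_u=\frac{\lambda_um_u}{m^{\mathsf s}},\qquad
\delta=\frac{m-m^{\mathsf s}}{m},\qquad \mathscr R=\frac{(m-m^{\mathsf s})^2}{m\,m_{\min}}.
\end{equation}
The local and global losses are $\LL_u^{(k)}(\omega)=\frac1{m_u}\sum_{\xi\in\Upsilon_u}f(\omega,\xi)$ and $\LL^{(k)}=\sum_up_u\LL_u^{(k)}$. The initial global loss is $\LL^{(-1)}$.

\begin{assumption}[Dynamic Model Drift]\label{as:drift}
Let $\phi_u(t)$ be the weighted contribution of FLU $u$, at time $t$, to the global loss of the fixed model $\omega^{(k)}$. Over a window of length $\Delta T_u^{(k)}$, the absolutely continuous function $\phi_u$ passes from its value in $\LL^{(k-1)}$ to its value in $\LL^{(k)}$. It is constant during the $\lambda_u\tau_u^{\mathsf{LC},(k)}$ seconds of local training, and $\phi_u'\le\mathfrak D_u^{(k)}$ almost everywhere else.
\end{assumption}

\begin{remark}[Timing Conventions]\label{re:timing}
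In~\cite{dclm}, $\LL^{(k)}$ is attached to different instants in different places. The proof there uses two properties: $\LL^{(k)}$ is the loss on the training data of round $k$, and the drift obeys Assumption~\ref{as:drift}. We adopt the same two. The first cannot be dropped. For instance, let $f(\omega,\xi)=\omega^2/2+\xi\omega$ and $\omega^{(0)}=0$, and let $\xi$ move from $0$ to $1$ after training. Neither the model nor its loss changes, yet the gradient at the end of the round equals $1$.
\end{remark}

\subsection{Local Training and Aggregation}
FLU $u$ starts from $\omega_{u,0}=\omega^{(k)}$ and takes $\ell_u\ge1$ steps $\omega_{u,j+1}=\omega_{u,j}-\eta h_{u,j}$, where $\eta>0$. Here $h_{u,j}$ is the average gradient at $\omega_{u,j}$ over $B_u$ points drawn uniformly without replacement from $\Upsilon_u$. The mini-batches are independent across steps and FLUs. An unrecruited FLU is assigned an imaginary run, which receives weight zero.

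The D2D fragments of a gradient vector add up to that vector, and every aggregation tier is linear. With boosting factor $\BB>0$, the whole hierarchy therefore computes
\begin{equation}\label{eq:update}
\omega^{(k+1)}=\omega^{(k)}-\gamma G,\qquad \gamma=\eta\BB,\qquad
G=\sum_u\frac{q_u}{\ell_u}\sum_{j=0}^{\ell_u-1}h_{u,j}.
\end{equation}

\section{Convergence Analysis of {\tt DCLM}}
\noindent The remaining hypotheses are those of~\cite{dclm}, except that we need Assumption~\ref{as:het} only for the weights $p_u$.

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla\LL_u^{(k)}$ is $\beta$-Lipschitz, where $\beta>0$.
\end{assumption}

\begin{assumption}[Heterogeneity across FLUs]\label{as:het}
There are $\XX_1\ge1$ and $\XX_2\ge0$ such that
$\sum_up_u\|\nabla\LL_u^{(k)}(\omega)\|^2\le\XX_1\|\nabla\LL^{(k)}(\omega)\|^2+\XX_2$ for all $k$ and $\omega$.
\end{assumption}

\begin{definition}[Local Data Dissimilarity]\label{de:theta}
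The constant $\Theta$ satisfies $\|\nabla f(\omega,\xi)-\nabla f(\omega,\xi')\|\le\Theta\|\xi-\xi'\|$ for all $\omega$ and all $\xi,\xi'$ in the same local dataset. As in the proof in~\cite{dclm}, the distance is taken between feature vectors.
\end{definition}

To write the bound compactly, put
\[
\alpha_u=\eta^2\beta^2\ell_u(\ell_u-1),\qquad \alpha=\max_u\alpha_u,\qquad
V_u=\Big(1-\frac{B_u}{m_u}\Big)\frac{(m_u-1)\sigma_u^2}{m_uB_u}.
\]
For a parameter $\zeta=\zeta^{(k)}$, the terms labeled $(a)$--$(g)$ in \cite[Thm.~1]{dclm} are
\begin{align*}
\TT_a&=\frac{\E\,\LL^{(k-1)}(\omega^{(k)})-\E\,\LL^{(k)}(\omega^{(k+1)})}{\gamma(1-\zeta)},
&\TT_b&=\frac{\sum_u\mathfrak D_u^{(k)}\big(\Delta T_u^{(k)}-\lambda_u\tau_u^{\mathsf{LC},(k)}\big)}{\gamma(1-\zeta)},\\
\TT_c&=\beta^2\Theta^2\eta^2\sum_up_u\frac{(\ell_u-1)V_u}{1-4\alpha_u},
&\TT_d&=\frac{\alpha\,\XX_2}{1-4\alpha},\qquad\quad
\TT_e=\frac{\Theta^2\beta\gamma}{2}\sum_u\frac{q_u^2V_u}{\ell_u},\\
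\TT_f&=\delta^2\beta^2\Theta^2\eta^2\sum_u\frac{(\ell_u-1)V_u}{1-4\alpha_u},
&\TT_g&=\frac{\mathscr R\,\XX_2}{1-4\alpha}.
\end{align*}

\begin{theorem}[Convergence Bound for {\tt DCLM}]\label{th:main}
Let Assumptions~\ref{as:drift}--\ref{as:het} hold. Suppose that in every round $0\le\zeta<1$,
\begin{equation}\label{eq:step}
4\alpha(2\XX_1+\zeta)\le\zeta-48\XX_1\mathscr R,
\end{equation}
and
\begin{equation}\label{eq:boost}
\beta\eta\BB\le1.
\end{equation}
Then
\begin{align}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla\LL^{(k)}(\omega^{(k)})\|^2
&\le\frac4K\sum_{k=0}^{K-1}(\TT_a+\TT_b)+\frac8K\sum_{k=0}^{K-1}\frac{\TT_c+\frac12\TT_d+\TT_e+\delta\XX_2}{1-\zeta}\label{eq:new}\\
&\le\frac4K\sum_{k=0}^{K-1}(\TT_a+\TT_b)+\frac8K\sum_{k=0}^{K-1}\frac{\TT_c+\TT_d+\TT_e+24\TT_f+6\TT_g}{1-\zeta}.\label{eq:old}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Line \eqref{eq:old} is the bound of \cite[Thm.~1]{dclm}, constant for constant. Condition \eqref{eq:step} is the square-root step-size condition of that theorem, squared and cleared of its denominator. Its other condition, $\eta\le1/(2\beta)$, is replaced here by \eqref{eq:boost}.

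\textbf{Interpretation 1: Recruitment.}
Partial recruitment costs only $\delta\XX_2$, where $\delta$ is the fraction of data left out. This is at most $\TT_g$, and it does not involve the size of the smallest dataset. The term $\TT_f$ is not needed.

\textbf{Interpretation 2: Sampling noise.}
The cross term labeled $(x_2)$ in the proof in~\cite{dclm} is set to zero there, but it can be positive. For one FLU with loss $-\omega^2/2$ and two local steps, the second local gradient contains $\eta$ times the first sampling error. Theorem~\ref{th:main} shows that $\TT_e$ nevertheless keeps its stated coefficient.

\textbf{Interpretation 3: Boosting.}
The proof in~\cite{dclm} discards a term with coefficient $\beta\eta^2\BB^2-\eta\BB/2$, which it writes as $\eta\BB(\beta\eta-1/2)$. Discarding it requires $\beta\eta\BB\le1/2$, so \eqref{eq:boost} covers twice the range available to that argument. Moreover, \eqref{eq:boost} follows from $\eta\le1/(2\beta)$ whenever $\BB\le2$. It also holds for all large $K$ when $\BB$ is bounded and $\eta=\mathcal O(1/\sqrt K)$, which is the step-size regime of \cite[Thm.~2]{dclm}. Some such condition is necessary, as the next result shows.

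\begin{proposition}[Large Boosting Factors]\label{pr:boost}
(i) For every $c>3/2$, there is an instance with $\beta\eta\BB=c$ that meets all hypotheses of \cite[Thm.~1]{dclm} and violates the bound \eqref{eq:old}.
(ii) Without \eqref{eq:boost}, Theorem~\ref{th:main} holds once the term
$\frac2K\sum_{k=0}^{K-1}\frac{\max\{\beta\gamma-1,0\}}{1-\zeta}\,\E\|G\|^2$
is added to \eqref{eq:new} and \eqref{eq:old}.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:boost}.
\end{proof}

\section{Conclusion and Future Work}
\noindent We obtained the convergence bound of {\tt DCLM}, in a tighter form, from one trajectory lemma and one descent computation. The result uses the timing conventions of Remark~\ref{re:timing} and a limit on the boosted step, without which the printed statement fails. We have not determined whether the uncorrected bound holds for $1<\beta\eta\BB\le3/2$, a range that the original argument does not reach either.

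\begin{thebibliography}{10}
\bibitem{mcmahan} H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{dclm} P.~Abdisarabshali, K.~T. Kim, M.~Langberg, W.~Su, and S.~Hosseinalipour, ``Dynamic D2D-assisted federated learning over O-RAN: Performance analysis, MAC scheduler, and asymmetric user selection,'' arXiv:2404.06324.
\bibitem{fednova} J.~Wang, Q.~Liu, H.~Liang, G.~Joshi, and H.~V. Poor, ``Tackling the objective inconsistency problem in heterogeneous federated optimization,'' in \emph{Proc. NeurIPS}, 2020, arXiv:2007.07481.
\bibitem{psl} S.~Hosseinalipour, S.~Wang, N.~Michelusi, V.~Aggarwal, C.~G. Brinton, D.~J. Love, and M.~Chiang, ``Parallel successive learning for dynamic distributed model training over heterogeneous wireless networks,'' arXiv:2202.02947.
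\bibitem{wangji} S.~Wang and M.~Ji, ``A unified analysis of federated learning with arbitrary client participation,'' in \emph{Proc. NeurIPS}, 2022, arXiv:2205.13648.
\bibitem{scaffold} S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~J. Reddi, S.~U. Stich, and A.~T. Suresh, ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' in \emph{Proc. ICML}, 2020, arXiv:1910.06378.
\bibitem{khaled} A.~Khaled, S.~Kale, A.~Douillard, C.~Jin, R.~Fergus, and M.~Zaheer, ``Understanding outer optimizers in local SGD: Learning rates, momentum, and acceleration,'' arXiv:2509.10439.
\bibitem{fradin} A.~Fradin, P.~Richt\'arik, and A.~Tyurin, ``Local SGD and federated averaging through the lens of time complexity,'' arXiv:2509.23207.
\bibitem{cochran} W.~G. Cochran, \emph{Sampling Techniques}, 3rd~ed. Wiley, 1977.
\bibitem{nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
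\end{thebibliography}

\appendices
\section{Proof of Theorem~\ref{th:main}}\label{app:main}
\noindent Replacing $f$ by $f/\beta$ and $\eta$ by $\beta\eta$ preserves the iterates and divides both sides of the bounds by $\beta^2$. We may thus assume $\beta=1$, so that $\gamma\le1$. Fix a round, condition on $w=\omega^{(k)}$, and write $L=\LL^{(k)}$, $L_u=\LL_u^{(k)}$, and
\[
g_u=\nabla L_u(w),\qquad g=\sum_up_ug_u,\qquad \hat g=\sum_uq_ug_u,\qquad H=\sum_up_u\|g_u\|^2,\qquad v_u=2\Theta^2V_u.
\]

\subsection{Recruitment}
Condition \eqref{eq:step} reads $\XX_1(8\alpha+48\mathscr R)\le\zeta(1-4\alpha)$, which forces $\alpha<1/8$ and $\mathscr R<1/48$. Since $m-m^{\mathsf s}$ is either zero or at least $m_{\min}$, we have $\delta\le\mathscr R$. Together with $q_u=\lambda_up_u/(1-\delta)$, this gives
\begin{equation}\label{eq:consts}
q_u\le\frac{48}{47}\,p_u,\qquad \kappa:=\frac{\alpha}{1-4\alpha}+2\delta\le\frac{\zeta}{4\XX_1},\qquad \delta\XX_2\le\TT_g.
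\end{equation}
The last inequality shows that \eqref{eq:new} implies \eqref{eq:old}. By Cauchy--Schwarz,
\begin{equation}\label{eq:recruit}
\|\hat g-g\|^2\le H\sum_u\frac{(q_u-p_u)^2}{p_u}=\frac{\delta}{1-\delta}\,H\le2\delta H.
\end{equation}

\subsection{A Single Local Trajectory}
For $0\le j<\ell_u$, define the displacement, the gradient change, and the sampling error by
\[
d_{u,j}=\omega_{u,j}-w,\qquad e_{u,j}=\nabla L_u(\omega_{u,j})-g_u,\qquad n_{u,j}=h_{u,j}-\nabla L_u(\omega_{u,j}).
\]
Smoothness gives $\|e_{u,j}\|\le\|d_{u,j}\|$. Put $M_{u,j}=\sum_{i<j}n_{u,i}$ and $D_u=\frac1{\ell_u}\sum_{j<\ell_u}\E\|d_{u,j}\|^2$.

\begin{lemma}[Local Trajectory]\label{le:local}
For every FLU $u$ and every $j\le\ell_u$, we have $\E M_{u,j}=0$ and $\E\|M_{u,j}\|^2\le jv_u$. Moreover,
\begin{equation}\label{eq:local}
D_u\le\frac47\cdot\frac{\eta^2(\ell_u-1)v_u+\alpha_u\|g_u\|^2}{1-4\alpha_u},\qquad
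\frac1{\ell_u^2}\sum_{j<\ell_u}\E\ip{d_{u,j}+e_{u,j}}{M_{u,\ell_u}}\le\frac{D_u}{8}.
\end{equation}
\end{lemma}

\begin{proof}
We drop $u$ from $d,e,n,M$, and $\ell$.

\emph{Noise.} If $m_u=1$, there is no noise. Otherwise, the mean of $B_u$ vectors drawn without replacement from $y_1,\dots,y_{m_u}$ is unbiased and has variance $(1-B_u/m_u)s^2/B_u$, where
\[
s^2=\frac{1}{2m_u(m_u-1)}\sum_{i,i'}\|y_i-y_{i'}\|^2
\]
is their sample variance \cite[Thm.~2.2]{cochran}. When the $y_i$ are the per-sample gradients, Definition~\ref{de:theta} gives $s^2\le\Theta^2\sigma_u^2$. Since $2(m_u-1)/m_u\ge1$, the $n_j$ are martingale differences with $\E\|n_j\|^2\le v_u$. This proves the claims about $M_j$.

\emph{Drift.} With $S_j=\sum_{i<j}e_i$, we have, for $j<\ell$,
\begin{equation}\label{eq:unroll}
d_j=-\eta(jg_u+M_j+S_j),\qquad \E\|jg_u+M_j\|^2\le j(\ell\|g_u\|^2+v_u),\qquad \E\|S_j\|^2\le j\ell D_u,
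\end{equation}
where the last bound is Cauchy--Schwarz. Apply $\|x+y\|^2\le\frac87\|x\|^2+8\|y\|^2$ and average over $j$, whose mean is $(\ell-1)/2$. The result is
$D_u\le\frac47\big(\eta^2(\ell-1)v_u+\alpha_u\|g_u\|^2\big)+4\alpha_uD_u$, which is the first bound in \eqref{eq:local}.

\emph{Correlation.} Let $Y=M_j+S_j$ and $z=w-\eta jg_u$, so that $z$ is non-random and $\omega_{u,j}=z-\eta Y$. Up to a non-random vector, $d_j+e_j$ equals $-\eta Y+\nabla L_u(z-\eta Y)-\nabla L_u(z)$. It is also uncorrelated with $n_i$ for $i\ge j$. Hence
\[
\E\ip{d_j+e_j}{M_\ell}=\E\ip{d_j+e_j}{M_j}
\le\eta\,\E\big[\|Y\|\|M_j\|-\ip{Y}{M_j}\big]
\le\frac\eta2\,\E\|Y-M_j\|^2\le\frac\eta2\,j\ell D_u,
\]
by \eqref{eq:unroll}. Summing over $j$ and dividing by $\ell^2$ gives $\eta(\ell-1)D_u/4$. Finally, $\eta(\ell-1)\le\sqrt{\alpha}<1/2$.
\end{proof}

\subsection{Descent in One Round}
For an array $x_{u,j}$, write $\bar x=\sum_u\frac{q_u}{\ell_u}\sum_{j<\ell_u}x_{u,j}$, which is a convex combination. Put
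\[
P=\hat g+\bar e,\qquad Q=\hat g+\bar d,\qquad D=\sum_uq_uD_u=\E\,\overline{\|d\|^2}.
\]
Then $G=P+\bar n$. The FLUs are independent, so Lemma~\ref{le:local} and $q_u^2\le q_u$ give
\begin{equation}\label{eq:noise}
\E\bar n=0,\qquad \frac\gamma2\,\E\|\bar n\|^2\le\frac\gamma2\sum_u\frac{q_u^2v_u}{\ell_u}=2\TT_e,\qquad \E\ip{\bar d+\bar e}{\bar n}\le\frac D8.
\end{equation}

Smoothness implies $|L_u(y)-L_u(x)-\ip{\nabla L_u(x)}{y-x}|\le\frac12\|y-x\|^2$ \cite[Lemma~1.2.3]{nesterov}. Consequently, for every vector $s$ and every $t\in[0,1]$,
\begin{equation}\label{eq:three}
L_u(w+s)-L_u(w)\le\ip{g_u}{s}+\tfrac12\|s\|^2+t\big(\ip{e_{u,j}-d_{u,j}}{s}+\|d_{u,j}\|^2\big).
\end{equation}
For $t=0$, take $x=w$. For $t=1$, take $x=\omega_{u,j}$ and subtract the lower bound on $L_u(w)$ from the upper bound on $L_u(w+s)$. Intermediate values of $t$ follow by convex combination.

Choose $s=-\gamma G$ and $t=\gamma q_u/(2p_u)$, which lies in $[0,1]$ by \eqref{eq:consts}. Average \eqref{eq:three} over $j$ and sum with weights $p_u$. Since $G-\bar e+\bar d=Q+\bar n$, we obtain
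\begin{equation}\label{eq:path}
F:=\frac{L(\omega^{(k+1)})-L(w)}{\gamma}\le-\ip{g}{P+\bar n}+\frac\gamma2\ip{P+\bar n}{Q+\bar n}+\frac12\overline{\|d\|^2}.
\end{equation}
Taking expectations and using \eqref{eq:noise} and $\gamma\le1$,
\begin{equation}\label{eq:mean}
\E F\le\E\Big[-\ip gP+\frac\gamma2\ip PQ\Big]+\frac D{16}+2\TT_e+\frac D2.
\end{equation}

To bound the bracket, let $Z=(1-\gamma)P+\gamma Q$. Then $\gamma\ip PQ\le\ip PZ$, and $2\ip{P}{Z-g}\le\|P\|^2+\|Z-g\|^2$ gives
\[
-\ip gP+\frac\gamma2\ip PQ\le-\frac12\ip gP+\frac12\ip{P}{Z-g}\le-\frac14\|g\|^2+\frac14\|P-g\|^2+\frac14\|Z-g\|^2.
\]
Each of $P-g$ and $Z-g$ has the form $\hat g-g+\bar x$ with $\|x_{u,j}\|\le\|d_{u,j}\|$. By Jensen's inequality and \eqref{eq:recruit}, each has mean square at most $4\delta H+2D$. Thus \eqref{eq:mean} becomes
\[
\E F\le-\frac14\|g\|^2+2\delta H+\frac{25}{16}D+2\TT_e.
\]
Because $\frac{25}{16}\cdot\frac{48}{47}\cdot\frac47<1$, bounds \eqref{eq:consts} and \eqref{eq:local} give $\frac{25}{16}D\le2\TT_c+\frac{\alpha}{1-4\alpha}H$. The total coefficient of $H$ is therefore $\kappa$. By Assumption~\ref{as:het} and \eqref{eq:consts}, $\kappa H\le\frac\zeta4\|g\|^2+\TT_d+2\delta\XX_2$. We conclude that
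\begin{equation}\label{eq:round}
\frac{1-\zeta}{4}\|g\|^2\le\frac{L(w)-\E L(\omega^{(k+1)})}{\gamma}+2\Big(\TT_c+\frac12\TT_d+\TT_e+\delta\XX_2\Big).
\end{equation}

\subsection{Averaging over Rounds}
Integrating $\phi_u'$ in Assumption~\ref{as:drift} and summing over $u$ gives
\[
L(w)\le\LL^{(k-1)}(\omega^{(k)})+\sum_u\mathfrak D_u^{(k)}\big(\Delta T_u^{(k)}-\lambda_u\tau_u^{\mathsf{LC},(k)}\big).
\]
Substitute this into \eqref{eq:round}, multiply by $4/(1-\zeta)$, take total expectations, and average over $k$. This is \eqref{eq:new}. \hfill$\square$

\section{Proof of Proposition~\ref{pr:boost}}\label{app:boost}
\noindent (i) Take $K=1$ and $N$ recruited FLUs with identical static datasets, full batches, $\ell_u=2$, and $f(\omega,\xi)=\omega^2/2$ on $\mathbb R$. Then $\beta=\XX_1=1$ and $\XX_2=\Theta=\mathscr R=\mathfrak D_u^{(0)}=0$, so every term except $\TT_a$ vanishes. Let
\[
\BB=2N^2,\qquad \eta=\frac{c}{2N^2},\qquad \zeta=24\eta^2.
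\]
This $\BB$ also agrees with the formula $\sum_um^{\mathsf s}\ell_u/(\lambda_um_u)$ given for the boosting factor in the appendix of~\cite{dclm}. For large $N$, we have $\eta\le1/2$, $\zeta<1$, and $4\alpha(2+\zeta)=8\eta^2(2+\zeta)\le\zeta$, so all step-size conditions of~\cite{dclm} hold. Starting from $\omega^{(0)}=1$, the update gives $\omega^{(1)}=1-c(1-\eta/2)$. The average squared gradient equals $1$, whereas the bound \eqref{eq:old} equals
\[
4\TT_a=\frac{2\big(1-(\omega^{(1)})^2\big)}{c(1-\zeta)}\longrightarrow4-2c<1\qquad(N\to\infty).
\]

(ii) Normalize $\beta=1$. In a round with $\gamma>1$, use $t=q_u/(2p_u)$ in \eqref{eq:three}. This gives
\[
F\le-\ip gG+\frac12\ip{G}{G-\bar e+\bar d}+\frac1{2\gamma}\overline{\|d\|^2}+\frac{\gamma-1}2\|G\|^2.
\]
The first three terms are at most the right side of \eqref{eq:path} with $\gamma$ set to $1$. The local trajectories do not depend on the boosting factor, and $\TT_e$ is nondecreasing in it. Hence \eqref{eq:round} holds with $\frac{\gamma-1}2\E\|G\|^2$ added to its right side. Averaging over rounds as before proves the claim. \hfill$\square$

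\end{document}
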